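\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Consistency of Subspace Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the consistency
theorem of Fernando, Habrard, Sebban and Tuytelaars for subspace alignment.
The proof takes about a page and quotes no perturbation theorem and no
concentration theorem. One change of basis controls the PCA projectors, and
one chord of a convex function controls the covariance matrices. The
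resulting bound holds for all sample sizes and removes the factor $d^{3/2}$
from the original one, where $d$ is the size of the subspaces. The printed
theorem needs one correction: the bound $B$ on the norm of the data has to be
squared. We prove the corrected theorem for every $B$ and the printed one for
$B\le\sqrt2\,d^{3/2}$. We also show that the printed one is false once $B$
exceeds this threshold by a factor depending only on the confidence level.
\end{abstract}

\section{Introduction}

In domain adaptation (DA), a classifier is trained on a source distribution
and then used on a different target distribution. \textit{Subspace alignment}
(SA), due to Fernando et al.~\cite{F13,F14}, summarizes each domain by its $d$
leading principal directions, stored as the columns of matrices $X_S$ and
$X_T$. It maps the first basis towards the second with $M=X_S'X_T$, and it
compares a source point with a target point through
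$Sim(\mathbf{y_S},\mathbf{y_T})=\mathbf{y_S}A\mathbf{y_T}'$, where
$A=X_SMX_T'$. In practice the bases come from finite samples, so that only an
estimate $A_n$ of $A$ is available.

The main theoretical result of~\cite{F14}, its Theorem~2, bounds the error of
this estimate. Suppose that the data satisfy $\|\x\|\le B$. Let $n_S,n_T$ be
the sample sizes and $\lambda_i^S,\lambda_i^T$ the population eigenvalues in
decreasing order. For $\delta\in(0,1)$, put
\[
R=\frac{1}{\sqrt{n_S}\,(\lambda_d^S-\lambda_{d+1}^S)}
 +\frac{1}{\sqrt{n_T}\,(\lambda_d^T-\lambda_{d+1}^T)},
\qquad
c_\delta=1+\sqrt{\frac{\ln(2/\delta)}{2}} .
\]
The theorem states that, with probability at least $1-\delta$,
\begin{equation}
\|A-A_n\|\le 8\,d^{3/2}K\,c_\delta R .
\label{eq:original}
\end{equation}
It is printed with $K=B$, but the correct value is $K=B^2$. The constant is
inherited from Zwald and Blanchard~\cite{ZB}, where it bounds the kernel
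$k(\x,\x)$, that is, the \emph{squared} norm. The choice $K=B$ cannot hold in
general, since multiplying the data by $t$ would leave the left side
of~\eqref{eq:original} unchanged and divide the right side by $t$.

In this paper, we prove from first principles that, with probability at least
$1-\delta$,
\begin{equation}
\|A-A_n\|\le 4B^2\sqrt{\ln(4/\delta)}\;R .
\label{eq:new}
\end{equation}
This implies~\eqref{eq:original} with $K=B^2$ in all cases, and with $K=B$
whenever $B\le\sqrt2\,d^{3/2}$. The proof rests on two observations.
(1)~When two eigenbases are compared, the weight that leaves the leading
subspace equals the weight that enters it. If both are counted, the empirical
eigenvalue cancels, and we never need to locate it. (2)~After one random step,
the squared norm of a vector is at most an affine function of that step.
Hence the textbook proof of the scalar Hoeffding inequality also works for
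vectors.

Section~\ref{sec:related} reviews the earlier arguments.
Section~\ref{sec:main} contains the whole proof. In
section~\ref{sec:eval} we give the counterexample to the printed constant and
compare our proof with the others. Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:related}

Fernando et al.~\cite{F14} reduce~\eqref{eq:original} to one domain at a time
by the triangle inequality, a step that we keep. They then quote the bound of
Zwald and Blanchard~\cite{ZB} on PCA projectors, which contains the real work.
That bound combines a perturbation step, based on a contour integral of the
resolvent, with a concentration step, based on McDiarmid's
inequality~\cite{McD}. It requires a minimum sample size, although the
statement of~\cite[Theorem~2]{F14} does not mention one.

Simpler treatments of the perturbation step are known. The classical
$\sin\Theta$ theorem of Davis and Kahan~\cite{DK} involves a gap between
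population and empirical eigenvalues. Yu, Wang and Samworth~\cite{YWS} obtain
a bound with the population gap alone by using the inequalities of Weyl and of
Hoffman and Wielandt~\cite{HW}. The simplest earlier argument that we know is
the variational one of Vu and Lei~\cite{VL} and of Rei\ss{} and
Wahl~\cite[(2.5), Lemma~2.6 and (2.21)]{RW}. It introduces the excess risk of
PCA, bounds it from below through a spectral decomposition, and bounds it from
above through Ky Fan's maximum principle and the Cauchy--Schwarz inequality.
This yields the inequality of our Lemma~\ref{lem:proj}, with the same
constant. Our proof uses instead the doubly stochastic weights of~\cite{HW}.
Restricting them to one off-diagonal block is the usual proof of the
$\sin\Theta$ theorem in Frobenius norm, whereas we use both blocks.

For the concentration step, our Lemma~\ref{lem:conc} is a special case of an
inequality of Pinelis~\cite[Theorem~3.5]{P94}; see also~\cite{KS,Hayes}. We
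take from Pinelis the idea of following the hyperbolic cosine of the norm,
which he controls through its second derivative along lines. The chord
argument that we use in its place is Hoeffding's~\cite{H63}. The convexity of
$u\mapsto\cosh\sqrt u$ has also been used in this context, for example by Chen
and Lyu~\cite[Lemma~C.1]{CL}, who apply it after a symmetrization.

In summary, the statements of our two lemmas are known, and our contribution
lies in the way they are reached. We need neither an eigenvalue perturbation
bound as in~\cite{YWS} nor a variational principle as in~\cite{VL,RW}. We need
neither McDiarmid's inequality as in~\cite{ZB}, nor a differential inequality
as in~\cite{P94}, nor symmetrization as in~\cite{CL}. We know of no printed
source for the two proofs in the form below, although arguments this short may
be folklore.

\section{Consistency of subspace alignment}
\label{sec:main}

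In this section, we prove~\eqref{eq:new}. As in~\cite{F14}, a prime stands for
transposition. The norm $\|\cdot\|$ is the Euclidean norm on vectors and the
Frobenius norm on matrices, so our upper bounds also hold in spectral norm. We
write $a_+=\max(a,0)$. Section~\ref{sec:setting} fixes the setting,
sections~\ref{sec:proj} and~\ref{sec:conc} give one lemma each, and
section~\ref{sec:thm} combines them.

\subsection{Population and empirical subspaces}
\label{sec:setting}

Each domain is a distribution on the ball $\|\x\|\le B$ of $\mathbb{R}^D$,
from which we draw an i.i.d.\ sample of column vectors $\x_1,\dots,\x_n$.
Following~\cite{ZB}, on which~\cite{F14} relies, the empirical covariance
matrix is $\hat C=\frac1n\sum_k\x_k\x_k'$ and its expected value is
$C=\E\,\x\x'$. (Subtracting the sample mean is discussed in
section~\ref{sec:centering}.) Fix $1\le d<D$. Let the columns of
$X,\hat X\in\mathbb{R}^{D\times d}$ be orthonormal eigenvectors for the $d$
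largest eigenvalues of $C$ and of $\hat C$, with ties broken in any way. Let
$P=XX'$ and $\hat P=\hat X\hat X'$ be the associated projectors. With
subscripts for the two domains, the alignment matrices are $M=X_S'X_T$ and
$M_n=\hat X_S'\hat X_T$. The matrices compared in~\cite[Theorem~2]{F14} are
thus
\[
A=X_SMX_T'=P_SP_T,\qquad A_n=\hat X_SM_n\hat X_T'=\hat P_S\hat P_T .
\]

\subsection{Deviation of the projectors}
\label{sec:proj}

The first lemma is deterministic and puts no restriction on the size of the
perturbation.

\begin{lemma}
\label{lem:proj}
Let $C$ and $\hat C$ be symmetric matrices with eigenvalues
$\lambda_1\ge\dots\ge\lambda_D$ and $\mu_1\ge\dots\ge\mu_D$, and corresponding
orthonormal eigenbases $(\bu_i)$ and $(\bv_j)$. Let
$P=\sum_{i\le d}\bu_i\bu_i'$ and $\hat P=\sum_{j\le d}\bv_j\bv_j'$. Then
\[
(\lambda_d-\lambda_{d+1})\,\|P-\hat P\|\le 2\,\|C-\hat C\| .
\]
\end{lemma}

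\begin{proof}
The weights $w_{ij}=(\bu_i'\bv_j)^2$ sum to $1$ along each row and each
column. So the blocks $\{i\le d<j\}$ and $\{j\le d<i\}$ have the same total
weight, namely
\[
m=d-\sum_{i,j\le d}w_{ij}=d-\tr(P\hat P)=\tfrac12\|P-\hat P\|^2 .
\]
On the first block $\lambda_i-\mu_j\ge\lambda_d-\mu_d$, and on the second
$\mu_j-\lambda_i\ge\mu_d-\lambda_{d+1}$. Since
$\bu_i'(C-\hat C)\bv_j=(\lambda_i-\mu_j)\,\bu_i'\bv_j$, we get
\[
\|C-\hat C\|^2=\sum_{i,j}(\lambda_i-\mu_j)^2w_{ij}
\ge m\left[(\lambda_d-\mu_d)_+^2+(\mu_d-\lambda_{d+1})_+^2\right]
\ge\frac m2\,(\lambda_d-\lambda_{d+1})^2 .
\]
The last inequality holds because the two positive parts add up to at least
$\lambda_d-\lambda_{d+1}$.
\end{proof}

\subsection{Deviation of an empirical mean}
\label{sec:conc}

The second lemma will be applied in the space of $D\times D$ matrices with the
Frobenius inner product.

\begin{lemma}
\label{lem:conc}
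Let $\z_1,\dots,\z_n$ be independent random vectors in a Euclidean space, with
$\E\z_k=0$ and $\|\z_k\|\le b$ for some $b>0$. Then, with probability at least
$1-\delta$,
\[
\Big\|\frac1n\sum_k\z_k\Big\|\le b\,\sqrt{\frac{2\ln(2/\delta)}{n}} .
\]
\end{lemma}

\begin{proof}
Fix $t>0$. The function $\varphi(u)=\cosh(t\sqrt u)$ is a power series in $u$
with positive coefficients, so it is increasing and convex on $[0,\infty)$.
For a fixed vector $\s$ of norm $\rho$,
\[
\|\s+\z_k\|^2\le U:=\rho^2+b^2+2\langle\s,\z_k\rangle .
\]
The variable $U$ lies in $[(\rho-b)^2,(\rho+b)^2]$, and its mean is the
midpoint of this interval. Bounding $\varphi$ by its chord over the interval
gives
\[
\E\cosh(t\|\s+\z_k\|)\le\E\varphi(U)
\le\frac{\cosh(t(\rho-b))+\cosh(t(\rho+b))}{2}
=\cosh(t\|\s\|)\cosh(tb).
\]
By independence we may apply this with $\s=\z_1+\dots+\z_{k-1}$ for each $k$
in turn, which yields
$\E\cosh(t\|\sum_k\z_k\|)\le\cosh^n(tb)\le e^{nt^2b^2/2}$. By Markov's
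inequality, $\|\sum_k\z_k\|\ge r$ has probability at most
$2e^{nt^2b^2/2-tr}$. This equals $\delta$ for $r=b\sqrt{2n\ln(2/\delta)}$ and
$t=r/(nb^2)$.
\end{proof}

\subsection{The consistency theorem}
\label{sec:thm}

\begin{theorem}
\label{thm:main}
Suppose that $\|\x\|\le B$ in both domains, that
$\lambda_d^S>\lambda_{d+1}^S$ and that $\lambda_d^T>\lambda_{d+1}^T$. For all
$n_S,n_T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|X_SMX_T'-\hat X_SM_n\hat X_T'\|
\le4B^2\sqrt{\ln(4/\delta)}
\left(\frac{1}{\sqrt{n_S}\,(\lambda_d^S-\lambda_{d+1}^S)}
+\frac{1}{\sqrt{n_T}\,(\lambda_d^T-\lambda_{d+1}^T)}\right).
\]
In particular, \eqref{eq:original} holds with $K=B^2$, and it holds with $K=B$
if $B\le\sqrt2\,d^{3/2}$.
\end{theorem}

\begin{proof}
In each domain, the matrices $\z_k=\x_k\x_k'-C$ are independent and have mean
zero. As $C$ is positive semi-definite and $\|C\|\le\E\|\x\|^2\le B^2$, they
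satisfy $\|\z_k\|^2=\|\x_k\|^4-2\x_k'C\x_k+\|C\|^2\le2B^4$. Apply
Lemma~\ref{lem:conc} to each domain with $\delta/2$ in place of $\delta$. With
probability at least $1-\delta$, both domains then satisfy
$\|C-\hat C\|\le2B^2\sqrt{\ln(4/\delta)/n}$, and so
\begin{align*}
\|A-A_n\|
&=\|(P_S-\hat P_S)P_T+\hat P_S(P_T-\hat P_T)\|\\
&\le\|P_S-\hat P_S\|+\|P_T-\hat P_T\|\\
&\le\frac{2\|C_S-\hat C_S\|}{\lambda_d^S-\lambda_{d+1}^S}
   +\frac{2\|C_T-\hat C_T\|}{\lambda_d^T-\lambda_{d+1}^T}
\;\le\;4B^2\sqrt{\ln(4/\delta)}\;R .
\end{align*}
The first inequality holds because multiplying by an orthogonal projector does
not increase the Frobenius norm, and the second is Lemma~\ref{lem:proj}.
Finally, $\sqrt{\ln(4/\delta)}\le\sqrt{\ln2}+\sqrt{\ln(2/\delta)}
\le\sqrt2\,c_\delta$. Hence~\eqref{eq:original} follows for every $K$ with
$B^2\le\sqrt2\,d^{3/2}K$.
\end{proof}

Fernando et al.\ use their theorem to choose the size of the subspaces, and
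Theorem~\ref{thm:main} can serve the same purpose. For a given $d$ and a
tolerance $\gamma>0$, we have $\|A-A_n\|\le\gamma$ with probability at least
$1-\delta$ as soon as both domains satisfy
\[
\lambda_d-\lambda_{d+1}\ge
\frac{8B^2\sqrt{\ln(4/\delta)}}{\gamma\sqrt{\min(n_S,n_T)}} .
\]
Unlike the threshold of~\cite{F14}, this one does not grow with $d$.

\section{Evaluating the bound and the proof}
\label{sec:eval}

The proof above does not depend on anything in this section. We examine the
printed constant in section~\ref{sec:scale}, recentered data in
section~\ref{sec:centering}, and the other proofs in
section~\ref{sec:compare}.

\subsection{Effect of the scale of the data}
\label{sec:scale}

The following example shows that, for the printed constant $K=B$, a restriction
of the form $B=O(d^{3/2})$ cannot be avoided by any proof.

\begin{proposition}
\label{prop:example}
Let $d\ge1$, $B>0$ and $\eta\in(0,1)$. There is a distribution with mean zero,
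$\|\x\|=B$ and $\lambda_1>\dots>\lambda_{d+1}$ that has the following
property. If it is used for both domains and $n_S=n_T=d$, then
$R\le8\sqrt d/B^2$, while $\|A-A_n\|\ge\sqrt{d/2}$ with probability at least
$1-\eta$.
\end{proposition}

\begin{proof}
Choose $p_1>\dots>p_d\ge3/(4d)$ with sum $1$, and an integer
$N\ge\max(4d,d^2/\eta)$. In $\mathbb{R}^{d+N}$, with its standard basis
$(\mathbf{e}_i)$, let
\[
\x=\frac{B}{\sqrt2}\,(\pm\mathbf{e}_i\pm\mathbf{e}_{d+j}).
\]
Here $i$ has law $(p_1,\dots,p_d)$, the index $j$ is uniform on
$\{1,\dots,N\}$, the two signs are fair, and all four choices are independent.
Then $C=\frac{B^2}{2}\,\mathrm{diag}(p_1,\dots,p_d,\frac1N,\dots,\frac1N)$.
Thus $\lambda_d-\lambda_{d+1}\ge B^2/(4d)$, which gives the bound on $R$, and
$A=P$ is the projector on the first $d$ coordinates.

With probability at least $1-d^2/N\ge1-\eta$, the $d$ source points have
distinct indices $j$. Suppose that this is the case, and let the columns of
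$G$ be these points multiplied by $\sqrt2/B$. Then $G'(I-P)G=I_d$ and
$\tr(G'G)=2d$. In particular $G$ has rank $d$, so
$\hat P_S=G(G'G)^{-1}G'$. Since $(I-\hat P_S)A_n=0$,
\[
\|A-A_n\|^2\ge\|(I-\hat P_S)P\|^2=d-\tr(P\hat P_S)
=\tr\big((I-P)\hat P_S\big)=\tr\big((G'G)^{-1}\big)
\ge\frac{d^2}{\tr(G'G)}=\frac d2 .
\]
The last inequality compares the arithmetic and harmonic means of the
eigenvalues of $G'G$.
\end{proof}

In this example the right side of~\eqref{eq:original} with $K=B$ is at most
$64\,d^2c_\delta/B$, which is smaller than $\sqrt{d/2}$ when
$B\ge91\,c_\delta d^{3/2}$. Taking $\eta<1-\delta$, we see that the printed
statement fails for every such $B$. For fixed $\delta$,
Theorem~\ref{thm:main} therefore covers, up to a constant factor, the whole
range of $B$ in which the printed statement is true.

\subsection{Effect of centering}
\label{sec:centering}

One may also run PCA on $\hat C-\bar\x\bar\x'$, where $\bar\x$ is the sample
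mean. The population matrix, which now defines $A$ and $R$, is then
$C-\mathbf{a}\mathbf{a}'$ with $\mathbf{a}=\E\x$. The same two lemmas handle
this variant. We have
$\|\bar\x\bar\x'-\mathbf{a}\mathbf{a}'\|\le2B\|\bar\x-\mathbf{a}\|$, and
Lemma~\ref{lem:conc} applies to the vectors $\x_k-\mathbf{a}$ with $b=2B$. We
use that lemma four times, each time with $\delta/4$. With probability at
least $1-\delta$, the covariance error in each domain is then at most
$(\sqrt2+4)B^2\sqrt{2\ln(8/\delta)/n}$, and the chain of inequalities in the
proof of Theorem~\ref{thm:main} gives
\[
\|A-A_n\|\le16B^2\sqrt{\ln(8/\delta)}\;R\le8\cdot2^{3/2}B^2c_\delta R .
\]
So~\eqref{eq:original} with $K=B^2$ extends to recentered data when $d\ge2$.
For $d=1$ we obtain it with an extra factor $2^{3/2}$.

\subsection{Comparison with other proofs}
\label{sec:compare}

Table~\ref{tbl:compare} lists the ingredients of each route
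to~\eqref{eq:original}. The papers in the two middle rows do not discuss SA.
We have completed their perturbation bounds with the standard concentration
results, so that the comparison is with the simplest proofs that we could
assemble from the literature. In each of the first three rows, both steps call
on separate theorems, whose proofs must be added to the count. The last row is
written out in full in section~\ref{sec:main}. Apart from elementary
inequalities, it uses only the spectral theorem and Markov's inequality.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{24mm}|p{56mm}|p{54mm}|}\hline
Route & Projectors & Covariance matrices\\ \hline\hline
\cite{F14} via \cite{ZB}
& Contour integral and expansion of the resolvent (small perturbations only)
& Second moment bound and McDiarmid's inequality\\ \hline
Via \cite{YWS}
& Residual bound, Hoffman--Wielandt inequality and a Sylvester-type estimate
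& As above, or Pinelis's inequality\\ \hline
Via \cite{VL,RW}
& Decomposition of the excess risk, Ky Fan's principle and Cauchy--Schwarz
& As above, or Pinelis's inequality\\ \hline
This paper & One change of basis & One chord inequality, iterated\\ \hline
\end{tabular}
\caption{Ingredients of the proofs of the consistency theorem. All of them end
with the same triangle inequality.}
\label{tbl:compare}
\end{table}

\section{Discussion and Conclusion}
\label{sec:conclusion}

We have derived the consistency theorem for subspace alignment from two
elementary computations. The bound obtained is smaller than the corrected
bound of~\cite{F14} by a factor of at least $\sqrt2\,d^{3/2}$. It needs no
minimum sample size, no separation among the first $d$ eigenvalues, and no
independence between the source sample and the target sample. The only change
to the printed statement is the square on $B$, and
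Proposition~\ref{prop:example} shows that a change is unavoidable.

Like the original theorem, the result assumes bounded data and a gap at the
$d$-th eigenvalue. It describes the stability of the learned similarity, and
it does not by itself bound the classification error on the target domain.

\end{document}
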